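# The memory of no-regret prediction with expert advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a learner needs to combine $K$ experts against an adversary who sees its mixed strategy. For external regret we determine the trade-off between memory and regret up to universal constants, closing a logarithmic gap left by Lu and Lu. For average swap regret $\varepsilon$, known algorithms store about $K\min\{K,1/\varepsilon\}$ numbers. We show that $K\,\mathrm{polylog}(K/\varepsilon)$ bits suffice, which is optimal up to the polylogarithmic factor. This learner has random state transitions and reaches its guarantee after quasi-polynomially many rounds.

## I. Introduction

Prediction with expert advice underlies boosting, universal prediction and learning in games. Exponential weights achieves regret $O(\sqrt{T\ln K})$ against the best of $K$ experts over $T$ rounds (see Littlestone and Warmuth, 1994; Freund and Schapire, 1997). It stores one cumulative loss per expert, and it is natural to ask how much of this record can be forgotten.

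Meron and Feder (2004) showed that the optimal average regret of a deterministic $S$-state machine against the two constant binary predictors is $1/(2S)$. Lu and Lu (2011) considered $K$ experts and $m^{K-1}$ states. They gave algorithms with regret $O(m+(T/m)\ln(mK))$ and $O(K\sqrt m+T/\sqrt m)$, and a lower bound of $\Omega(T/m)$.

Srinivas et al. (2022) brought the problem to the streaming model. Memory sublinear in $K$ is possible when the adversary is oblivious or sees only sampled actions, but not when it sees the mixed strategy (see Peng and Zhang, 2023; Peng and Rubinstein, 2023). We study this last adversary.

Swap regret is the stronger criterion that leads to correlated equilibria (see Foster and Vohra, 1997; Hart and Mas-Colell, 2000). The reduction of Blum and Mansour (2007) stores a $K\times K$ stochastic matrix and plays its stationary distribution. General reductions from regret to fixed points likewise store a whole transformation (see Hazan and Kale, 2007; Gordon et al., 2008). Dagan et al. (2024) and Peng and Rubinstein (2024) instead run about $1/\varepsilon$ copies of exponential weights, for a number of rounds exponential in $1/\varepsilon$. At $\varepsilon=1/K$ all these methods use quadratic memory. We know of no earlier subquadratic bound against our adversary.

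We settle the external regret trade-off and determine the memory needed for swap regret up to polylogarithmic factors. With $m^{K-1}$ states, the optimal external regret is
$$\Theta\big(\min\{T,\sqrt{T\ln K}+T/m\}\big).$$
For deterministic learners with real-valued losses, $T/m$ becomes $T/\sqrt m$. With $K\,\mathrm{polylog}(K/\varepsilon)$ bits, the swap regret can be kept below
$$\varepsilon T+\exp\big(O(\ln^4(K/\varepsilon))\big).$$

The swap regret learner does not store a stochastic matrix. It stores the answers to questions from which a stationary distribution could be computed. After each loss it resamples those answers, so that what it forgets is accounted for in expectation.

Section II defines the model. Section III constructs the state space, and Section IV gives the prediction algorithms. Section V bounds their regret. Section VI proves lower bounds and compares memory requirements.

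## II. Problem Formulation

Let $K\ge2$, and let $\Delta_K$ be the probability simplex. Vectors are rows, and $u$ is the uniform distribution. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

An *$S$-state learner* assigns a distribution $p_v\in\Delta_K$ to each of $S$ states $v$. In round $t$ it plays $p_t=p_{v_t}$. The adversary sees the whole history, including $v_t$, and chooses $\ell_t\in[0,1]^K$. The next state is drawn from a distribution depending only on $(v_t,\ell_t)$. The learner is *deterministic* if this distribution is always a point mass.

The memory of the learner is $\log_2S$ bits. As usual for finite-state predictors, we count everything carried between rounds and do not charge for computing a transition.

Let $\mathcal Q$ be the polytope of row-stochastic $K\times K$ matrices. The two regrets are
$$\mathrm{Ext}_T=\max_{q\in\Delta_K}\sum_{t=1}^T\langle p_t-q,\ell_t\rangle,\qquad 
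\mathrm{Swap}_T=\max_{Q\in\mathcal Q}\sum_{t=1}^T\langle p_t-p_tQ,\ell_t\rangle .$$
Matrices with equal rows show that $\mathrm{Ext}_T\le\mathrm{Swap}_T$. Define
$$\mathrm{gap}(p,Q)=\max_{\ell\in[0,1]^K}\langle p-pQ,\ell\rangle=\tfrac12\|p-pQ\|_1\le1 .$$

Fix $\varepsilon\in(0,1/2]$, and put $n=K/\varepsilon$, $L=\ln n$ and $J=\lfloor\log_2K\rfloor+1$. A quantity is *moderate* if its magnitude is at most $n^{O(1)}$. All implicit constants are universal.

## III. Model Construction

This section builds the states of the swap regret learner. They are the leaves of a tree of questions about an unknown $Q\in\mathcal Q$.

A *question* consists of a finite set of answers, an affine score function on $\mathcal Q$ for each answer, and a tolerance $\xi>0$. An answer is *admissible* for $Q$ if its score at $Q$ is within $\xi$ of the largest score. The question has *precision* $\tau$ if all scores on $\mathcal Q$ lie in an interval of length $\xi/\tau$. Questions are thus finite scoring rules (see Lambert et al., 2008).

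A *question tree* has a question at each internal node, a child for each answer, and a distribution $p_v$ at each leaf $v$. A matrix $Q$ *reaches* a node if every answer on the path to it is admissible for $Q$. We delete nodes that no matrix reaches. Admissibility still refers to the full answer sets.

**Example (reading a vector).** Let $y(Q)\in\mathbb R^K$ be affine and moderate on $\mathcal Q$, and let $1/\zeta$ be moderate, with $\zeta\le1$. Take as answers the points $c$ of a grid of spacing $\zeta/\sqrt K$ covering the range of $y$. Use tolerance $\zeta^2/2$ and scores
$$2\langle c,y(Q)\rangle-\|c\|_2^2=\|y(Q)\|_2^2-\|y(Q)-c\|_2^2 .$$
Every admissible answer is within distance $\zeta$ of $y(Q)$. The question has $e^{O(KL)}$ answers and precision $n^{-O(1)}$.

We also need to read a matrix in operator norm. The next lemma does so by repeatedly halving the number of large singular values of the error.

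**Lemma III.1.** Let $X(Q)$ be an affine $K\times K$ matrix function, $\mathcal N$ a finite set of matrices, and $\delta\in(0,1]$. Suppose that $1/\delta$ and the norms of all these matrices are moderate. Then $J$ successive questions, each with $|\mathcal N|$ answers and precision $n^{-O(1)}$, produce a matrix $Y$ with the following property. If $\min_{Z\in\mathcal N}\|X(Q)-Z\|\le\delta$ and all answers are admissible for $Q$, then
$$\|X(Q)-Y\|\le5J\delta .$$

*Proof.* Write $X=X(Q)$ and $k_j=K2^{-j}$. We construct $Y_j$ so that at most $k_j$ singular values of $X-Y_j$ exceed $5j\delta$. We start with $Y_0=0$. Since $k_J<1$, we can finish with $Y=Y_J$.

Given $Y_j$ with $j<J$, put $\theta=(5j+1)\delta$ and
$$\Gamma(Z)=\tfrac12\min_{\|E\|\le\theta}\|Z-Y_j-E\|_F^2 .$$
This is half the squared distance to a convex set, so it is convex with a 1-Lipschitz gradient. The gradient $\nabla\Gamma(Z)$ is obtained from $Z-Y_j$ by replacing each singular value $\sigma$ with $(\sigma-\theta)_+$. By the standard inequality for smooth convex functions, the Bregman divergence $D$ of $\Gamma$ satisfies
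$$D(X,Z)\ge\tfrac12\|\nabla\Gamma(X)-\nabla\Gamma(Z)\|_F^2. \tag{1}$$

Ask the question with answers $Z\in\mathcal N$, tolerance $\delta^2$ and affine scores
$$\Gamma(Z)+\langle\nabla\Gamma(Z),X-Z\rangle=\Gamma(X)-D(X,Z).$$
On answer $Z$, set $Y_{j+1}=Y_j+\nabla\Gamma(Z)$. Since $\|Y_{j+1}-Z\|\le\theta$, all iterates and scores remain moderate.

Let $Z^*\in\mathcal N$ satisfy $\|X-Z^*\|\le\delta$. By Weyl's inequality, $X-Y_j$ and $Z^*-Y_j$ each have at most $k_j$ singular values above $\theta$. Hence $G=\nabla\Gamma(X)-\nabla\Gamma(Z^*)$ has rank at most $2k_j$. Using (1) in both directions,
$$\|G\|_F^2\le D(X,Z^*)+D(Z^*,X)=\langle G,X-Z^*\rangle\le\delta\sqrt{2k_j}\,\|G\|_F .$$
Thus $\|G\|_F\le\delta\sqrt{2k_j}$ and $D(X,Z^*)\le2k_j\delta^2$. As $k_j\ge1$, every admissible $Z$ has $D(X,Z)\le3k_j\delta^2$. Now write
$$X-Y_{j+1}=\big[X-Y_j-\nabla\Gamma(X)\big]+\big[\nabla\Gamma(X)-\nabla\Gamma(Z)\big].$$
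The first bracket has operator norm at most $\theta$. By (1), the second has squared Frobenius norm at most $6k_j\delta^2$, so at most $k_j/2$ of its singular values exceed $4\delta$. Since $\theta+4\delta=5(j+1)\delta$, Weyl's inequality completes the induction. ∎

To obtain a small set $\mathcal N$, we use the following published result. Write $\operatorname{sym}B=(B+B^\top)/2$.

**Eulerian sparsification** (Cohen et al., 2017; see also Chu et al., 2018). *Let $M$ be a $k\times k$ matrix with zero row and column sums, whose off-diagonal entries are integers in $[-W,0]$. For every $\delta\in(0,1)$ there is a matrix $\tilde M$ with $O(k\delta^{-2}\log^{O(1)}(kW/\delta))$ nonzero entries such that, for all vectors $a,b$,*
$$|a(M-\tilde M)b^\top|\le\delta\sqrt{a(\operatorname{sym}M)a^\top}\sqrt{b(\operatorname{sym}M)b^\top}.$$

For $U\succ0$, let $\|E\|_U=\|U^{-1/2}EU^{-1/2}\|$. Fix $\delta_0=1/(160J)$.

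**Lemma III.2.** There is a set $\mathcal S$ of moderate matrices, with $\ln|\mathcal S|\le KL^{O(1)}$, that has the following property. Suppose $B$ is a $K\times K$ matrix with nonpositive off-diagonal entries and nonnegative row and column sums. If $\|B\|\le18K$ and $U=\operatorname{sym}B\succeq I/(16n)$, then some $\tilde B\in\mathcal S$ satisfies $\|B-\tilde B\|_U\le\delta_0$.

*Proof.* Put $\rho=\delta_0/(64nK)$. Changing every entry by at most $\rho$ moves a matrix by at most $\delta_0/4$ in $\|\cdot\|_U$.

Round the entries of $B$ up to multiples of $\rho$, obtaining $B'$. The sign conditions are preserved, and $\operatorname{sym}B'\preceq2U$. Add one row and one column to $B'/\rho$ to make all row and column sums zero. The result satisfies the hypothesis of Eulerian sparsification with moderate $W$.

Sparsify with accuracy $\delta_0/4$, delete the added row and column, and multiply by $\rho$. Testing on vectors whose last coordinate is zero shows that the result is within $\delta_0/2$ of $B'$ in $\|\cdot\|_U$. Finally, round its nonzero entries to multiples of $\rho$.

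The total error is at most $\delta_0$. The resulting matrix has $KL^{O(1)}$ nonzero entries, each a moderate multiple of $\rho$. Take $\mathcal S$ to be the set of all such matrices. ∎

Algorithm 1 describes the tree. Its numerical outline is known. The successive rescaling is from Cohen et al. (2016), the preconditioned iteration is from Cohen et al. (2017), and the decreasing ridge is in the style of Li et al. (2013). What we need is that every access to $Q$ can be made through a question with a short answer. Put $A_\alpha=(1+\alpha)I-Q$.

**Algorithm 1: Questions for a stationary distribution**

Initialize $\alpha=2K$ and $x=u$. While $\alpha>\varepsilon/2$:

1. Write $B=\operatorname{diag}(x)A_\alpha$, an affine function of $Q$. Set $\gamma=9K$ and $H=\gamma I$.
2. Repeat the following steps, stopping after the pass with $\gamma=0$.
   - If $\gamma\le\alpha/(4K)$, set $\gamma=0$. Otherwise halve $\gamma$.
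   - Apply Lemma III.1 with $X=H^{-1/2}(B+\gamma I)H^{-1/2}$, $\mathcal N=H^{-1/2}\mathcal SH^{-1/2}$ and $\delta=2\delta_0$.
   - From its output $Y$, set $\hat B=H^{1/2}YH^{1/2}$ and then $H=\operatorname{sym}\hat B$.
3. Set $z=u$. Repeat the following steps $\Theta(L)$ times.
   - Set $b=\frac\alpha2(z+u)$ and $y=0$.
   - Perform $\Theta(L)$ updates $y\leftarrow y+(b-yB)\hat B^{-1}$, reading $yB$ as in the Example.
   - Set $z=y\operatorname{diag}(x)$.
4. Set $x=z$ and halve $\alpha$.

Output $p=x/\|x\|_1$.

**Theorem III.3.** With suitable constants, Algorithm 1 defines a question tree of depth $O(L^3)$ and precision $n^{-O(1)}$, with at most $\exp(KL^{O(1)})$ leaves. Whenever $Q$ reaches a leaf $v$, we have $\mathrm{gap}(p_v,Q)\le\varepsilon/2$.

*Proof.* Fix $Q$ and any sequence of answers admissible for it. We maintain the invariant
$$\|xA_\alpha-\alpha u\|_\infty\le\frac{\alpha}{2K}. \tag{2}$$
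It holds initially because $\|u-uQ\|_\infty\le1$.

*Consequences of the invariant.* The Neumann series shows that $\alpha A_\alpha^{-1}$ is stochastic and that $A_\alpha^{-1}\ge I/(1+\alpha)$ entrywise. Hence (2) gives $x>0$ and $1/2\le\|x\|_1\le3/2$.

The matrix $B$ therefore has nonpositive off-diagonal entries, positive row sums, and column sums at least $\alpha/(2K)$. Its absolute row and column sums are at most $3(1+\alpha)$, so $\|B\|\le9K$. By diagonal dominance,
$$U_\gamma:=\operatorname{sym}(B+\gamma I)\succeq\Big(\gamma+\frac\alpha{4K}\Big)I .$$
Lemma III.2 thus applies to every $B+\gamma I$ in Step 2.

*The preconditioner.* We claim that $H/2\preceq U_\gamma\preceq2H$ before each pass of Step 2. This holds at $\gamma=9K$. Reducing $\gamma$ as prescribed shrinks $U_\gamma$ by at most a factor of two, after which
$$H/4\preceq U_\gamma\preceq2H.$$
By the upper inequality, some member of $\mathcal N$ is within $2\delta_0$ of $X$. Lemma III.1 and the lower inequality then give
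$$\|B+\gamma I-\hat B\|_{U_\gamma}\le4\cdot10J\delta_0=\tfrac14 .$$
The new $H$ lies between $\frac34U_\gamma$ and $\frac54U_\gamma$, which proves the claim. At the end of Step 2 we have $\|B-\hat B\|_U\le1/4$, where $U=U_0$.

*The inner iteration.* The symmetric part of $U^{-1/2}\hat BU^{-1/2}$ is at least $\frac34I$, so the inverse of this matrix has norm at most $4/3$. An exact update maps the error $e=y-bB^{-1}$ to $e(\hat B-B)\hat B^{-1}$. It therefore multiplies $\|eU^{1/2}\|_2$ by at most $1/3$. Reading $yB$ to accuracy $\zeta$ adds at most $\frac43\zeta\|U^{-1/2}\|$.

Both $U$ and $U^{-1}$ are moderate. Hence, for moderate $b$ and any fixed $C$, taking $O(L)$ updates and $\zeta=n^{-O(1)}$ gives
$$\|y\operatorname{diag}(x)-bA_\alpha^{-1}\|_1\le n^{-C}.$$

*The outer iteration.* Step 3 thus applies the map
$$z\mapsto\tfrac12(z+u)\,\alpha A_\alpha^{-1}$$
with error at most $n^{-C}$ each time. This map contracts $\ell_1$ distances by a factor $1/2$. Its fixed point $z^*$ is the probability vector satisfying $z^*A_{\alpha/2}=\frac\alpha2u$. After $O(L)$ applications, $\|z-z^*\|_1\le3n^{-C}$. For a large enough universal $C$, this gives (2) with $\alpha/2$ in place of $\alpha$.

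*Output and size.* At termination, $pA_\alpha$ is nonnegative and sums to $\alpha$. Since $p-pQ=pA_\alpha-\alpha p$, we get $\mathrm{gap}(p,Q)\le\alpha\le\varepsilon/2$.

There are $O(L)$ values of $\alpha$. Each uses $O(L^2)$ questions, with at most $\exp(KL^{O(1)})$ answers apiece. At any node reached by some matrix, the estimates above bound $x$, $y$, $H$ and $H^{-1}$ by fixed powers of $n$. The scores at that node are therefore moderate on all of $\mathcal Q$, which gives the precision. ∎

## IV. Adaptive Prediction

We now turn the tree into a learner. Let $d$ be its depth and $\tau\le1$ a common precision for its questions. Shift and rescale each question so that its scores lie in $[0,1]$ and its tolerance is $\tau$.

For a leaf $v$, let $a_{v,j}$ be the score function of the $j$th answer on its path. Define
$$\lambda_j=(2/\tau)^{d-j+1},\qquad \phi_v(Q)=\sum_j\lambda_j\,a_{v,j}(Q),\qquad\Lambda=2(2/\tau)^d .$$
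Each $\phi_v$ is affine, with values in $[0,\Lambda]$. Geometric weighting of successive scores is also used in rational proofs (see Azar and Micali, 2012).

**Lemma IV.1.** For every leaf $v$ and loss $\ell\in[0,1]^K$, there is a distribution $\sigma_{v,\ell}$ on the leaves such that, simultaneously for all $Q\in\mathcal Q$,
$$\mathbb E_{w\sim\sigma_{v,\ell}}\,\phi_w(Q)\ \ge\ \phi_v(Q)+\langle p_v-p_vQ,\ell\rangle-\varepsilon/2 . \tag{3}$$

*Proof.* Let $f(Q)$ be the right side of (3). We first show that $f(Q)\le\max_w\phi_w(Q)$ for each $Q$.

If $Q$ reaches $v$, Theorem III.3 gives $f(Q)\le\phi_v(Q)$. Otherwise, let $j$ be the first position at which the path to $v$ gives an answer that is inadmissible for $Q$. Follow that path up to the $j$th question, and from there give best answers for $Q$. This leads to a leaf $w$ that $Q$ reaches, and
$$\phi_w(Q)-\phi_v(Q)\ge\tau\lambda_j-\sum_{i=j+1}^d\lambda_i\ge2\lambda_{j+1}-(2\lambda_{j+1}-1)=1 .$$
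Since $\mathrm{gap}\le1$, we get $f(Q)\le\phi_w(Q)$.

The function $(\sigma,Q)\mapsto\mathbb E_{w\sim\sigma}\phi_w(Q)-f(Q)$ is affine in each argument on a product of polytopes. We have shown that its $\min_Q\max_\sigma$ is nonnegative. The minimax theorem gives one $\sigma$ that works for all $Q$. For definiteness, take the one of least Euclidean norm. ∎

The potential $\phi_v$ is a certificate of the kind used in Blackwell approachability. Random transitions among finitely many such certificates appear in the policies of Kamble et al. (2016). Here the certificates come from the question tree, and no cover of $\mathcal Q$ at scale $\varepsilon$ is needed.

**Algorithm 2: Swap regret by resampling answers**

1. Start at any leaf $v_1$.
2. In round $t$, play $p_{v_t}$ and observe $\ell_t$.
3. Draw $v_{t+1}\sim\sigma_{v_t,\ell_t}$ and discard everything else.

For external regret, an explicit rule gives a sharper result. Let $\psi(s)=e^s-1-s$ for $s\ge0$ and $\psi(s)=0$ for $s<0$. For $\eta\in(0,1/5]$ and $z\in\mathbb R^K$, let $\Psi(z)$ be the unique number with
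$$\sum_{i=1}^K\psi\big(\eta(z_i-\Psi(z))\big)=K .$$
Note that $\Psi(z+c\mathbf 1)=\Psi(z)+c$. Given a spacing $h\in(0,1]$, the states are the vectors $z\in(h\mathbb Z_{\ge0})^K$ with $0\le\Psi(z)<h$.

**Algorithm 3: Hedge with forgetting, for losses in $[0,1]\cap h\mathbb Z$**

1. Start at the state whose coordinates are all equal.
2. Play $p_i\propto\big(e^{\eta(z_i-\Psi(z))}-1\big)_+$ and observe $\ell$.
3. Put $y=z-\ell$ and move to $z'=\big(y-h\lfloor\Psi(y)/h\rfloor\mathbf 1\big)_+$.

The shift in Step 3 brings $\Psi$ into $[0,h)$. Raising negative coordinates to zero then leaves $\Psi$ unchanged, so $z'$ is a state.

Limiting how far an expert can fall behind is the device of Littlestone and Warmuth (1994) for shifting experts, and of regret matching+ (see Tammelin, 2014). Subtracting a constant from the weights corresponds to a shifted entropy regularizer (see Buchbinder et al., 2012). Together they keep the average coordinate at $O(1/\eta)$, independently of $K$.

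## V. Regret Upper Bound

**Theorem V.1.** Algorithm 2 uses $K\ln^{O(1)}(K/\varepsilon)$ bits. Against every adversary and for every $T$,
$$\mathbb E\,\mathrm{Swap}_T\le\varepsilon T+\exp\big(O(\ln^4(K/\varepsilon))\big).$$
The same bound holds on every fixed interval of $T$ rounds.

*Proof.* Theorem III.3 gives the memory bound and $\Lambda=\exp(O(L^4))$. Define
$$M_T(Q)=\sum_{t=1}^T\Big(\mathbb E_{w\sim\sigma_{v_t,\ell_t}}\phi_w(Q)-\phi_{v_{t+1}}(Q)\Big).$$
Summing (3) gives, for all $Q$,
$$\sum_{t=1}^T\langle p_t-p_tQ,\ell_t\rangle\le\frac{\varepsilon T}2+\Lambda+M_T(Q).$$

The next state is drawn after the adversary chooses the loss. Hence $M_T(Q)$ is a martingale, and each increment conditionally lies in an interval of length $\Lambda$. It is affine in $Q$, so its maximum is attained at one of the $K^K$ vertices of $\mathcal Q$. Hoeffding's lemma then gives
$$\mathbb E\max_QM_T(Q)\le\Lambda\sqrt{\frac{TK\ln K}{2}}\le\frac{\varepsilon T}2+\frac{\Lambda^2K\ln K}{4\varepsilon}.$$
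This proves the bound. The starting state was arbitrary, so it holds on every interval. ∎

**Corollary V.1.1.** There are universal $c,C>0$ such that, for each $T\ge\exp(C\ln^4K)$, some learner with $K\ln^{O(1)}T$ bits has expected swap regret at most $2T\exp(-c\ln^{1/4}T)$.

*Proof.* Take $\varepsilon=\exp(-c\ln^{1/4}T)$. For small $c$ and large $C$, the additive term in Theorem V.1 is at most $\sqrt T\le\varepsilon T$. ∎

We next analyze Algorithm 3.

**Lemma V.2.** For every state $z$ and every $\ell\in[0,1]^K$,
$$\Psi(z-\ell)\le\Psi(z)-\langle p,\ell\rangle+5\eta .$$

*Proof.* Put $s_i=\eta(z_i-\Psi(z))$ and $W=\sum_i\psi'(s_i)$, so that $p_i=\psi'(s_i)/W$. Since $\psi'\ge\psi$, we have $W\ge K$ and $\sum_ie^{(s_i)_+}=W+K\le2W$.

Let $c_i=\langle p,\ell\rangle-\ell_i-5\eta\in[-2,1]$. Between $s_i$ and $s_i+\eta c_i$, the function $\psi'$ is Lipschitz with constant $e^{(s_i)_++\eta}$. Therefore
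$$\sum_i\psi(s_i+\eta c_i)\le K-5\eta^2W+4e^\eta\eta^2W\le K .$$
By the definition of $\Psi$, this is the claimed inequality. ∎

**Theorem V.3.** Algorithm 3 has at most $(23/(\eta h))^{K-1}$ states. Its external regret on any interval of $T$ rounds is at most
$$5\eta T+\frac{\ln(2K+2)}\eta+1 .$$

*Proof.* The update and Lemma V.2 give
$$z_i'-\Psi(z')\ge y_i-\Psi(y)\ge z_i-\Psi(z)+\langle p,\ell\rangle-\ell_i-5\eta .$$
At every state, $z_i-\Psi(z)>-1$. Also $\psi(s)\le K$ implies $s\le\ln(2K+2)$, so $z_i-\Psi(z)\le\eta^{-1}\ln(2K+2)$. Summing over the interval proves the regret bound.

Let $\bar z$ be the mean coordinate of a state. Jensen's inequality gives $\psi(\eta(\bar z-\Psi(z)))\le1$. Since $\psi(s)\ge s^2/2$ for $s\ge0$, we get $\bar z\le h+\sqrt2/\eta\le2/\eta$.

Two distinct states cannot differ by a multiple of $\mathbf 1$, because both have $\Psi\in[0,h)$. Thus $z\mapsto(z-(\min_iz_i)\mathbf 1)/h$ is injective. Its values are nonnegative integer vectors with a zero coordinate and sum at most $2K/(\eta h)$. Their number is at most
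$$K\binom{\lfloor2K/(\eta h)\rfloor+K-1}{K-1}\le\Big(2e\Big(\frac4{\eta h}+1\Big)\Big)^{K-1}\le\Big(\frac{23}{\eta h}\Big)^{K-1}.\qquad∎$$

## VI. Optimality and Comparison

### A. Matching lower bounds

Write $S=m^{K-1}$ with real $m\ge1$, and let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. The order of the first bound below is due to Lu and Lu (2011). We include a proof for our model.

**Lemma VI.1.** Every $S$-state learner can be forced to have $\mathbb E\,\mathrm{Ext}_T\ge T/(16m)$, using losses in $\{0,1\}^K$.

*Proof.* Let $q$ be uniform on $\Delta_K$. In the first $K-1$ coordinates, the simplex has volume $1/(K-1)!$ and an $\ell_1$ ball of radius $2\delta$ has volume $(4\delta)^{K-1}/(K-1)!$. Hence, for every $p$,
$$\Pr\big(\mathrm{TV}(p,q)\le\delta\big)\le(4\delta)^{K-1}. \tag{4}$$
With $\delta=1/(8m)$, a union bound gives $\mathbb E\min_v\mathrm{TV}(p_v,q)\ge1/(16m)$. Fix a $q$ attaining at least this value. The adversary plays $\ell_{t,i}=\mathbf 1\{p_{t,i}>q_i\}$, so $\langle p_t-q,\ell_t\rangle=\mathrm{TV}(p_t,q)$ in every round. ∎

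**Lemma VI.2.** Every deterministic $S$-state learner can be forced to have $\mathrm{Ext}_T=\Omega(T/\sqrt m)$, using losses in $[0,1]^K$.

The proof is in Appendix A.

**Theorem VI.3.** For all $K\ge2$, $T\ge1$ and $S=m^{K-1}$, the minimax expected external regret of $S$-state learners is
$$\Theta\big(\min\{T,\ \sqrt{T\ln K}+T/m\}\big).$$
This holds for binary and for real-valued losses, and for binary losses a deterministic learner attains it. For deterministic learners with losses in $[0,1]^K$, the minimax regret is
$$\Theta\big(\min\{T,\ \sqrt{T\ln K}+T/\sqrt m\}\big).$$

*Proof.* Even with unlimited memory, binary losses force regret $\Omega(\min\{T,\sqrt{T\ln K}\})$ (see Cesa-Bianchi and Lugosi, 2006; Orabona and Pál, 2015). Together with Lemmas VI.1 and VI.2, this gives the lower bounds.

For the upper bounds, let $\eta_0=\sqrt{\ln(2K+2)/T}$ and apply Theorem V.3 as follows.

- For binary losses, take $h=1$ and $\eta=\max\{\eta_0,23/m\}$.
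- For real-valued losses with random transitions, first round each loss without bias to $\{0,1\}$. This changes the regret against each expert by a martingale with bounded increments, adding $O(\sqrt{T\ln K})$ to the expected maximum.
- For real-valued losses with deterministic transitions, take $h=\eta=\max\{\eta_0,\sqrt{23/m}\}$ and round losses down to multiples of $h$. This adds at most $\eta T$.

If the chosen $\eta$ exceeds $1/5$, the trivial bound $T$ suffices. ∎

**Corollary VI.3.1.** For $\varepsilon\le1/32$, the least memory that achieves long-run average swap regret at most $\varepsilon$ lies between $(K-1)\log_2(1/(16\varepsilon))$ and $K\ln^{O(1)}(K/\varepsilon)$ bits.

*Proof.* Combine Theorem V.1 with Lemma VI.1 and $\mathrm{Ext}_T\le\mathrm{Swap}_T$. ∎

### B. Comparison of memory requirements

The table lists the resources used to reach average regret $\varepsilon$. The external regret rows are for binary losses, and $\tilde O$ hides powers of $L=\ln(K/\varepsilon)$.

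| Method | Regret | Bits | Rounds |
|---|---|---|---|
| Lu and Lu (2011) | external | $(K-1)(\log_2\frac1\varepsilon+\log_2L+O(1))$ | $O(L/\varepsilon^2)$ |
| **Algorithm 3** | external | $(K-1)(\log_2\frac1\varepsilon+O(1))$ | $O(\ln K/\varepsilon^2)$ |
| Blum and Mansour (2007) | swap | $\tilde O(K^2)$ | $O(K\ln K/\varepsilon^2)$ |
| Dagan et al. (2024); Peng and Rubinstein (2024) | swap | $\tilde O(K/\varepsilon)$ | $(\ln K/\varepsilon^2)^{O(1/\varepsilon)}$ |
| **Algorithm 2** | swap | $\tilde O(K)$ | $\exp(O(L^4))$ |
| Lower bound | either | $(K-1)(\log_2\frac1\varepsilon-4)$ | any |

## VII. Concluding Remarks

We determined the trade-off between memory and external regret up to universal constants, and showed that swap regret needs only a polylogarithmic factor more memory. Lemma IV.1 uses nothing about stochastic matrices beyond the compactness and convexity of the comparator set and the fact that regret is bounded and affine in the comparator. It therefore applies to any such regret notion that has a small question tree.

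The swap regret result bounds the information kept between rounds. We do not show that the transitions of Algorithm 2 can be computed efficiently or in small working space. It also remains open whether near-linear memory is possible with deterministic transitions, or within a polynomial number of rounds.

## References

- P. Azar and S. Micali. Rational proofs. *STOC*, 2012.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Buchbinder, S. Chen, J. Naor and O. Shamir. Unified algorithms for online learning and competitive analysis. *COLT*, 2012.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.
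- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
- Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.
- D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games Econ. Behav.*, 1997.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- G. Gordon, A. Greenwald and C. Marks. No-regret learning in convex games. *ICML*, 2008.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- E. Hazan and S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. *NIPS*, 2007.
- V. Kamble, P. Loiseau and J. Walrand. An approximate dynamic programming approach to repeated games with vector losses. Preprint, 2016.
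- N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.
- M. Li, G. Miller and R. Peng. Iterative row sampling. *FOCS*, 2013.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.
- C.-J. Lu and W.-F. Lu. Making online decisions with bounded memory. *ALT*, 2011.
- E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2004.
- F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. Preprint, 2015.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- B. Peng and F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.
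- O. Tammelin. Solving large imperfect information games using CFR+. Preprint, 2014.

## Appendix A. Proof of Lemma VI.2

We show that a single state must encode both a comparator and the last loss vector. For $T=1$, regret $1/2$ can be forced, so assume $T\ge2$. Let the worst-case regret be $rT$.

Let $V_t(v)\in\mathbb R^K$ have as its $i$th coordinate the supremum of the regret against expert $i$ in rounds $t,\dots,T$, starting from state $v$. Put $V_{T+1}=0$. If $v'$ is the successor of $v$ on loss $\ell$, then
$$w:=V_t(v)-V_{t+1}(v')-\langle p_v,\ell\rangle\mathbf 1+\ell\ \ge\ 0 \tag{5}$$
coordinatewise. Define
$$g_t(q)=\min_v\langle q,V_t(v)\rangle,\qquad b_t(q)=g_t(q)-g_{t+1}(q).$$
Pairing (5) with $q$ and maximizing over $\ell$ gives, for every state $v$,
$$\mathrm{TV}(p_v,q)\le\langle q,V_t(v)\rangle-g_{t+1}(q). \tag{6}$$
In particular $b_t\ge0$. Also $\sum_tb_t=g_1\le rT$.

Draw $q$ uniformly from $\Delta_K$. There is a $t<T$ with $\mathbb E[b_t+b_{t+1}]\le4r$. The variable $-\sum_i\ln(Kq_i)$ is nonnegative by the AM–GM inequality. Its mean is at most $K$, because $\mathbb E[-\ln q_i]=\sum_{j<K}1/j$. By Markov's inequality, with probability at least $1/2$ both
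$$b_t(q)+b_{t+1}(q)\le16r\qquad\text{and}\qquad\prod_iq_i\ge(e^4K)^{-K}.$$
Call such a $q$ *good*, and put $\delta=32r$.

Fix a good $q$, and let $v=v(q)$ be the first state attaining $g_t(q)$. By (6), $\mathrm{TV}(p_v,q)\le b_t(q)$. For every loss $\ell$, (5) now gives
$$\langle q,w\rangle+\big[\langle q,V_{t+1}(v')\rangle-g_{t+1}(q)\big]=b_t(q)-\langle p_v-q,\ell\rangle\le2b_t(q).$$
Both terms on the left are nonnegative. Applying (6) at time $t+1$, we obtain
$$\langle q,w\rangle\le\delta,\qquad\mathrm{TV}(p_{v'},q)\le2b_t(q)+b_{t+1}(q)\le\delta. \tag{7}$$

Now fix $v'$ as well. By (5) and (7), all losses leading from $v(q)$ to $v'$ lie in one translate of
$$\{w\ge0:\langle q,w\rangle\le\delta\}+\mathbb R\mathbf 1 .$$
Subtracting the smallest coordinate of $w$, we may assume that some $w_i$ is zero. For each $i$, use the volume-preserving coordinates $\ell_i\in[0,1]$ and $(\ell_j-\ell_i)_{j\ne i}$. The part of the translate inside the unit cube then has volume at most
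$$\sum_i\frac1{(K-1)!}\prod_{j\ne i}\frac\delta{q_j}=\frac{\delta^{K-1}}{(K-1)!\prod_jq_j}\le(C\delta)^{K-1}$$
for a universal $C$.

Every loss leads to some state. Hence each good $q$ has at least $(C\delta)^{-(K-1)}$ distinct states $v'$ with $\mathrm{TV}(p_{v'},q)\le\delta$. By (4), the expected number of such states is at most $S(4\delta)^{K-1}$. Therefore
$$\tfrac12\le(4Cm\delta^2)^{K-1},$$
which gives $r=\Omega(1/\sqrt m)$. ∎
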